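\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\WEff}{WEff}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Direct Proof of the Bishop-Phelps Type Scalarization Theorems in Real Topological-Linear Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"unther, Khazayel, Strugariu and Tammer (2024, arXiv:2410.10026) showed that, under a cone separation condition, properly efficient solutions of a vector optimization problem solve several scalar problems built from a Bishop-Phelps type cone. We give a short proof of this theorem, and of its companions for weak efficiency and Henig proper efficiency, from two elementary lemmas and the Hahn-Banach theorem. The separating function is obtained in the manner of Kasimbeyli (2010, SIAM J Optim 20). All assertions about the scalar problems are then read off from that function, so no general scalarization theory is needed. Several closedness and continuity assumptions turn out to be superfluous.
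\end{abstract}

\section{Introduction}\label{sec:intro}

In vector optimization one minimizes a map $f:X\to Y$ between real topological-linear spaces over a nonempty set $\Omega\subseteq X$, where values are compared by means of a cone $K\subseteq Y$. For normed $Y$, the \textbf{conic scalarization method} of Kasimbeyli \cite{Kas} replaces this task by the minimization of $x^*(f(x)-a)+\alpha\|f(x)-a\|$. The \textbf{Bishop-Phelps type scalarization method} of G\"unther, Khazayel, Strugariu and Tammer \cite{GKST} admits an arbitrary seminorm $\psi$ in place of the norm. It works with the problems
\begin{equation}\label{Pa}\tag{$P_\varphi^a$}
\varphi(f(x)-a)\to\min,\qquad x\in\Omega,
\end{equation}
and (after Pascoletti and Serafini \cite{PS})
\begin{equation}\label{Pak}\tag{$P_\varphi^{a,k}$}
\lambda\to\min,\qquad \varphi(f(x)-a-\lambda k)\le 0,\quad (x,\lambda)\in\Omega\times\R,
\end{equation}
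where $\varphi$ is any function representing the negative of a cone $\{y\mid x^*(y)\ge\alpha\psi(y)\}$.

The central result of that paper is \cite[Th.~31]{GKST}. Under a separation condition at a point $\bar x\in\Omega$, it provides a pair $(x^*,\alpha)$ for which $\bar x$ solves these problems, uniquely up to the value of $f$. There are companion results for weak efficiency \cite[Th.~29]{GKST} and for proper efficiency in the sense of Henig \cite{Hen}, namely \cite[Th.~37 and 38]{GKST}.

The proof in \cite{GKST} has three stages. A nonlinear separation theorem of G\"unther, Khazayel and Tammer \cite[Th.~5.9]{GKT} gives a separating cone. Next, $\bar x$ is seen to be efficient for this cone. Finally, efficiency is translated into scalar statements through results of Eichfelder \cite{Eich}, Jahn \cite{Jahn}, and Tammer and Weidner \cite{TW}, and extensions of them. In all, Theorem~31 rests on eight auxiliary statements (Lemmas 1, 6, 7, 8, 15 and Propositions 9, 17, 26 of \cite{GKST}), five of which are not proved there. The companion theorems use four more.

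Our proof keeps the separating \emph{function} $g=x^*+\alpha\psi$ to the end. Whichever $\varphi$ is used, the constraint in \eqref{Pak} can be written as $g(y-tk)\le0$, and so it implies
\[
g(y)\le g(tk).
\]
This inequality replaces the third stage. For the first stage, a single formula for $\alpha$ serves for both weak and strict separation, and no algebraic interiors occur. The two theorems on Henig proper efficiency become one special case of the main theorem.

We claim no new idea for the first stage. Separating convex hulls of bases linearly and then extending by homogeneity is the approach of \cite{Kas}, which was carried over to seminorms in \cite{GKT}. The closest earlier argument is that of Garc\'ia-Casta\~no, Melguizo-Padial and Parzanese \cite[Th.~3.1, 3.3 and 3.6]{GMP}; see also \cite[Prop.~2.1]{GGMT}. They separate the origin from a difference of such hulls, as we do, and solve the norm-linear problem with the resulting function. These theorems concern normed spaces and do not treat \eqref{Pak} or the Gerstewitz function. Our contribution is to reduce the complete theorems of \cite{GKST} to Lemmas \ref{lem:scal} and \ref{lem:sep} below.

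Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:scal} deals with the scalar problems. Section~\ref{sec:BP} contains the separation step and the scalarization theorems, the main one being Theorem~\ref{th:main}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $Y$ be a real topological-linear space with topological dual $Y^*$, and let $\psi:Y\to\R$ be a seminorm, not necessarily continuous. A cone is a set $C\subseteq Y$ with $0\in C=\R_+\cdot C$; it need not be convex. It is nontrivial if $\{0\}\ne C\ne Y$. We write $\ell(C):=C\cap(-C)$ and
\[
B_C:=\{y\in C\mid\psi(y)=1\},\qquad S_C:=\conv B_C,\qquad S_C^0:=\conv(B_C\cup\{0\}).
\]
Thus $S_{-C}=-S_C$. If $\psi$ is positive on $C\setminus\{0\}$, then every nonzero element of $C$ is a positive multiple of an element of $B_C$. For nontrivial $C$, one then calls $B_C$ a \textbf{normlike-base}.

To a pair $(x^*,\alpha)\in Y^*\times\R_+$ belong a sublinear function and a \textbf{Bishop-Phelps type cone},
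\[
\varphi_{x^*,\alpha}:=x^*+\alpha\psi,\qquad
C_\psi(x^*,\alpha):=\{y\mid x^*(y)\ge\alpha\psi(y)\}=-\{y\mid\varphi_{x^*,\alpha}(y)\le0\}.
\]
The pair lies in $K^{a\#}$ if $\varphi_{x^*,\alpha}<0$ on $-K\setminus\{0\}$, and in $K^{a\circ}$ if $\varphi_{x^*,\alpha}<0$ on $-\intt K$.

A function $\varphi:Y\to\R$ is \textbf{$-C$ representing} if $\{y\mid\varphi(y)\le0\}=-C$, and \textbf{strictly} so if also $\{y\mid\varphi(y)<0\}=-\intt C$. As in \cite[Sec.~4]{GKST}, we always require $\varphi(0)=0$. The \textbf{Gerstewitz function} (see \cite{TW}) is
\[
\varphi^G_{a-C,k}(y):=\inf\{\lambda\in\R\mid y\in\lambda k+a-C\},\qquad\inf\emptyset:=+\infty.
\]
For $\bar x\in\Omega$, we write $\bar x\in\Eff(\Omega\mid f,C)$ if $f[\Omega]-f(\bar x)$ does not meet $-C\setminus\{0\}$, and $\bar x\in\WEff(\Omega\mid f,C)$ if it does not meet $-\intt C$.

Our only tool is the following textbook form of the Hahn-Banach theorem (see, e.g., \cite[Ch.~II]{Sch}). We recall the usual proof for completeness.

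\begin{proposition}\label{prop:HB}
For a nonempty convex set $U\subseteq Y$, the following hold:
\begin{itemize}
\item[$1^\circ$] If $U$ is open and $0\notin U$, then some $x^*\in Y^*$ is positive on $U$.
\item[$2^\circ$] If $Y$ is locally convex and $0\notin\cl U$, then $\inf x^*[U]>0$ for some $x^*\in Y^*$.
\end{itemize}
\end{proposition}

\begin{proof}
$1^\circ$ Fix $u_0\in U$ and let $p$ be the (continuous) Minkowski functional of $u_0-U$. The Hahn-Banach extension theorem gives a linear $x^*\le p$ with $x^*(u_0)=p(u_0)$. Then $x^*$ is continuous, and $x^*(u_0-u)<1\le x^*(u_0)$ for $u\in U$.

$2^\circ$ Apply $1^\circ$ to $U-V$, where $V$ is an open convex neighbourhood of $0$ disjoint from $U$. Then $\inf x^*[U]\ge\sup x^*[V]>0$.
\end{proof}

\section{Scalarization by a Sublinear Function}\label{sec:scal}

From now on, fix $\bar x\in\Omega$ and put $F:=\{x\in\Omega\mid f(x)=f(\bar x)\}$. For a convex cone $C$, consider the following assertions, in which $\varphi$ ranges over all $-C$ representing functions:
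\begin{itemize}
\item[(E1)] $\bar x\in\Eff(\Omega\mid f,C)$.
\item[(E2)] $F=\argmin_{x\in\Omega}\varphi(f(x)-f(\bar x))$.
\item[(E3)] If $f(\bar x)=a+sk$ with $a\in Y$, $s\in\R$ and $k\in C\setminus\ell(C)$, then $F\times\{s\}$ is the solution set of \eqref{Pak}, and $\varphi^G_{a-C,k}\circ f$ has minimum $s$ on $\Omega$, attained exactly on $F$.
\end{itemize}
Their counterparts for weak efficiency are:
\begin{itemize}
\item[(W1)] $\bar x\in\WEff(\Omega\mid f,C)$.
\item[(W2)] $\bar x\in\argmin_{x\in\Omega}\varphi(f(x)-f(\bar x))$ if $\varphi$ is strictly $-C$ representing.
\item[(W3)] If $f(\bar x)=a+sk$ with $a\in Y$, $s\in\R$ and $k\in\intt C$, then $(\bar x,s)$ solves \eqref{Pak}, and $\varphi^G_{a-C,k}\circ f$ has minimum $s$ on $\Omega$, attained at $\bar x$.
\end{itemize}

\begin{remark}\label{rem:dict}
The theorems of \cite{GKST} conclude that assertions $1^\circ$--$5^\circ$ of \cite[Prop.~17]{GKST}, or of \cite[Prop.~18]{GKST}, are valid. Our lists contain all of them. In Proposition~17, $1^\circ$ is (E1), $3^\circ$ is (E2), and $2^\circ$ is contained in (E3) with $s=0$. Assertions $4^\circ$ and $5^\circ$ state the two conclusions of (E3) for some $a\in\mathcal P$, $s\in\mathcal R$, $k\in\mathcal T$, provided that $\mathcal T\subseteq C\setminus\ell(C)$ and $f[\Eff(\Omega\mid f,C)]\subseteq\mathcal P+\mathcal R\cdot\mathcal T$. By (E1), this proviso supplies the decomposition $f(\bar x)=a+sk$. Proposition~18 corresponds to (W1)--(W3) in the same way, with $\WEff$ and $\mathcal T\subseteq\intt C$.
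\end{remark}

\begin{lemma}\label{lem:scal}
Let $g:Y\to\R$ be sublinear and put $C:=-\{y\mid g(y)\le0\}$.
\begin{itemize}
\item[$1^\circ$] If $g>0$ on $(f[\Omega]-f(\bar x))\setminus\{0\}$, then {\rm(E1)--(E3)} hold.
\item[$2^\circ$] If $g\ge0$ on $f[\Omega]-f(\bar x)$ and $g(-e)<0$ for some $e\in Y$, then $g<0$ on $-\intt C$, and {\rm(W1)--(W3)} hold.
\end{itemize}
\end{lemma}

\begin{proof}
Given $f(\bar x)=a+sk$, write $y:=f(x)-f(\bar x)$ and $t:=\lambda-s$. The pair $(x,\lambda)$ is feasible for \eqref{Pak} exactly when $g(y-tk)\le0$, and $\varphi^G_{a-C,k}(f(x))$ is the infimum of these $\lambda$. All pairs in $F\times\{s\}$ are feasible. By subadditivity, every feasible pair satisfies
\begin{equation}\label{eq:key}
g(y)\le g(tk).
\end{equation}

$1^\circ$ For $x\notin F$ we have $y\notin-C$, hence $\varphi(y)>0=\varphi(0)$. This gives (E1) and (E2). In (E3) we have $g(-k)\le0<g(k)$. For a feasible pair with $x\notin F$, \eqref{eq:key} forces $t>0$, and then $t\ge g(y)/g(k)>0$. For a feasible pair with $x\in F$, we have $g(-tk)\le0$, so $t\ge0$. This proves both parts of (E3).

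$2^\circ$ Let $k\in\intt C$. Then $k-re\in C$ for some $r>0$, so $g(-k)\le g(re-k)+rg(-e)<0$. This gives (W1), and hence (W2). A feasible pair with $t<0$ would satisfy $0\le g(y)\le|t|\,g(-k)<0$ by \eqref{eq:key}, which is impossible. This proves (W3).
\end{proof}

\begin{remark}
Statements of the types (E2) and (E3) are known for efficient points (see \cite[Th.~2.1]{Eich}, \cite[Th.~4.1 and 4.2]{Jahn}). In \cite{GKST}, the Gerstewitz function is reached through an equivalence of two scalar problems, for which $C$ is assumed closed. The bound $t\ge g(y)/g(k)$ survives taking the infimum, so we need neither that equivalence nor closedness.
\end{remark}

\section{Bishop-Phelps Type Scalarization Theorems}\label{sec:BP}

In this section, $K\ne\{0\}$ and $A$ are cones in $Y$, and $\psi$ is positive on $(K\cup A)\setminus\{0\}$. This is the normlike-base assumption of \cite{GKST}. We use the convex set
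\[
W:=S_A^0+S_K=S_A^0-S_{-K}.
\]

\subsection{Nonlinear cone separation}

The next lemma is the homogeneity argument of \cite{Kas,GKT,GMP}. It is stated with a margin $\varepsilon$ that may be zero.

\begin{lemma}\label{lem:sep}
Let $x^*\in Y^*$ and $\varepsilon\ge0$ satisfy $x^*\ge2\varepsilon$ on $W$, and put $\alpha:=\inf x^*[B_K]-\varepsilon$. Then $\varepsilon\le\alpha<\infty$, and
\begin{equation}\label{eq:sep}
\varphi_{x^*,\alpha}\ge\varepsilon\psi\ \text{ on }A,\qquad
\varphi_{x^*,\alpha}\le-\varepsilon\psi\ \text{ on }-K.
\end{equation}
\end{lemma}

\begin{proof}
We have $x^*(u)+x^*(v)\ge2\varepsilon$ for $u\in B_A\cup\{0\}$ and $v\in B_K\neq\emptyset$. Taking the infimum over $v$ gives $x^*(u)+\alpha\ge\varepsilon$, and in particular $\alpha\ge\varepsilon$. Also $x^*(-v)+\alpha\le-\varepsilon$ by the definition of $\alpha$. So \eqref{eq:sep} holds on $B_A$ and on $-B_K$, and it extends to the cones by positive homogeneity.
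\end{proof}

\subsection{Scalarization for weak efficiency}

The following result contains \cite[Th.~29]{GKST}. There $K$ is solid, and $A$ is one of the cones $\R_+\cdot(f[\Omega]-f(\bar x))$ and $\R_+\cdot(f[\Omega]+K-f(\bar x))$.

\begin{theorem}\label{th:weak}
Suppose that $f[\Omega]-f(\bar x)\subseteq A$, that $\intt S_{-K}\ne\emptyset$, and that $S_A^0\cap\intt S_{-K}=\emptyset$. Then there is $(x^*,\alpha)\in K^{a\circ}$ such that {\rm(W1)--(W3)} hold for $C=C_\psi(x^*,\alpha)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:HB} ($1^\circ$), some $x^*\in Y^*$ is positive on $S_A^0+\intt S_K$. Since $S_K\subseteq\cl(\intt S_K)$, it is nonnegative on $W$. Lemma~\ref{lem:sep} with $\varepsilon=0$ gives $\alpha=\inf x^*[S_K]\ge0$ such that $g:=\varphi_{x^*,\alpha}\ge0$ on $A$ and $K\subseteq C$. Take $e\in\intt S_K$. As $x^*\ne0$ and $\psi(e)\le1$, we have $x^*(e)>\alpha\ge\alpha\psi(e)$, that is, $g(-e)<0$. Lemma~\ref{lem:scal} ($2^\circ$) now yields (W1)--(W3), and $g<0$ on $-\intt C\supseteq-\intt K$.
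\end{proof}

\subsection{Scalarization for proper efficiency with respect to a cone-valued map}

We come to the main theorem. For $A=\mathbb A(\bar x)$, where $\mathbb A:\Omega\to2^Y$ is a cone-valued map, case a) gives \cite[Th.~31]{GKST} in full (see Remark~\ref{rem:dict}). Condition b) is the analogue of the separation property in \cite[Def.~2]{GMP}.

\begin{theorem}\label{th:main}
Let $Y$ be locally convex and $f[\Omega]-f(\bar x)\subseteq A$. Suppose that one of the following holds:
\begin{itemize}
\item[a)] The sets $\cl S_A^0$ and $\cl S_{-K}$ are disjoint, and one of them is compact.
\item[b)] $0\notin\cl W$.
\end{itemize}
Then there is $(x^*,\alpha)\in K^{a\#}$ with $\alpha>0$ such that {\rm(E1)--(E3)} and {\rm(W1)--(W3)} hold for $C=C_\psi(x^*,\alpha)$.
\end{theorem}

\begin{proof}
The difference of a compact set and a closed set is closed, so a) implies b). By Proposition~\ref{prop:HB} ($2^\circ$) and scaling, there is $x^*\in Y^*$ with $x^*\ge2$ on $W$. Lemma~\ref{lem:sep} gives $\alpha\ge1$ such that $g:=\varphi_{x^*,\alpha}$ satisfies
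\[
g\ge\psi>0\ \text{ on }A\setminus\{0\},\qquad g\le-\psi<0\ \text{ on }-K\setminus\{0\}.
\]
Hence $(x^*,\alpha)\in K^{a\#}$, and both parts of Lemma~\ref{lem:scal} apply.
\end{proof}

\begin{remark}
No proof of case a) can avoid the Hahn-Banach theorem, because linear separation can be recovered from it. Let $M\ne\emptyset$ be a closed convex set with $0\notin M$ in a Hausdorff locally convex space $E$. Take $X=Y=E\times\R$, $\psi(z,t)=|t|$, $-K=\{0\}\times\R_+$, $\Omega=A=\R_+\cdot(M\times\{1\})$, $f=\mathrm{id}$ and $\bar x=0$. Then $S_{-K}=\{(0,1)\}$, and a) holds since $t_i(m_i,1)\to(0,1)$ would force $m_i\to0$. From (E1) and $(x^*,\alpha)\in K^{a\#}$ we get $x^*(m,0)>-x^*(0,1)-\alpha>0$ for all $m\in M$.
\end{remark}

In normed spaces, \cite[Cor.~34]{GKST} dispenses with the separation condition by passing to an equivalent norm. Its proof uses Propositions 19 and 23 and Lemmas 20--22 of \cite{GKST}, together with Petschke's representation theorem \cite{Pet}. With Lemma~\ref{lem:scal}, it suffices to write the norm down. The norm below is the Minkowski functional of the convex hull of a base of $K$, its negative and a small ball, which is the standard construction behind Petschke's theorem.

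\begin{corollary}\label{cor:normed}
Let $(Y,\|\cdot\|)$ be a normed space, with $B_A$ and $S_K$ formed with respect to $\|\cdot\|$. Let $K$ be closed and convex with $0\notin\cl S_K$, let $f[\Omega]-f(\bar x)\subseteq A$, and let $A\cap(-K)=\{0\}$. Suppose that one of the following holds:
\begin{itemize}
\item[a)] $B_A$ is compact.
\item[b)] $A$ is weakly closed, and $\cl S_K$ is weakly compact (as it is when $Y$ is reflexive).
\end{itemize}
Then the conclusion of Theorem~\ref{th:main} holds for some norm $\psi$ equivalent to $\|\cdot\|$.
\end{corollary}

\begin{proof}
First, there is $\delta\in(0,1]$ with
\begin{equation}\label{eq:super}
\|u+v\|\ge\delta\|u\|\qquad\text{for all }u\in A,\ v\in K.
\end{equation}
(This is the inequality behind super efficiency in the sense of Borwein and Zhuang \cite{BZ}.) Under a), the distance to $-K$ is bounded away from zero on $B_A$, which gives \eqref{eq:super}. Under b), we have $\cl S_K\subseteq K\setminus\{0\}$, so the weakly closed set $A+\cl S_K$ has a distance $\rho>0$ from $0$. Hence $\|u+v\|\ge\rho\|v\|$, and so $\|u\|\le(1+\rho^{-1})\|u+v\|$.

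By Proposition~\ref{prop:HB} ($2^\circ$) for $S_K$, choose $x^*\in Y^*$ with $x^*\ge\|\cdot\|$ on $K$. Put $L:=\|x^*\|_*+1$ and
\[
\psi(y):=\inf\{x^*(v)+x^*(v')+L\|z\|\mid y=v-v'+z,\ v,v'\in K,\ z\in Y\}.
\]
This function is symmetric and sublinear, $\|\cdot\|\le\psi\le L\|\cdot\|$, and $\psi\le x^*$ on $K$. For $u\in A$ and any decomposition $u=v-v'+z$ as above,
\begin{align*}
x^*(u)+x^*(v)+x^*(v')+L\|z\|&=2x^*(v)+x^*(z)+L\|z\|\\
&\ge\|v\|+\|z\|\ge\|u+v'\|\ge\delta\|u\|.
\end{align*}
Thus $x^*+\psi\ge2\varepsilon\psi$ on $A$, where $\varepsilon:=\delta/(2L)$. Consequently \eqref{eq:sep} holds with $\alpha:=1-\varepsilon>0$. So $(x^*,\alpha)\in K^{a\#}$, and Lemma~\ref{lem:scal} applies.
\end{proof}

\subsection{Scalarization for proper efficiency in the sense of Henig}

The point $\bar x$ is \textbf{Henig properly efficient} if $\bar x\in\Eff(\Omega\mid f,D)$ for some nontrivial convex cone $D$ with $K\setminus\{0\}\subseteq\intt D$. As in \cite{GKST}, put $\bar D:=Y\setminus(-\intt D)$.

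\begin{theorem}\label{th:Henig}
Let $Y$ be locally convex, and let $\bar x$ be Henig properly efficient with a cone $D$ as above. Suppose that $\psi$ is positive on $(K\cup\bar D)\setminus\{0\}$, and that $\cl S_{-K}$ is compact and disjoint from $\cl S^0_{\bar D}$. Then the conclusion of Theorem~\ref{th:main} holds.
\end{theorem}

\begin{proof}
The set $\intt D$ is invariant under positive scalars, and it omits $0$ because $D\ne Y$. So $\bar D$ is a cone, and $\bar x\in\Eff(\Omega\mid f,D)$ gives $f[\Omega]-f(\bar x)\subseteq\bar D$. Apply Theorem~\ref{th:main} with $A=\bar D$.
\end{proof}

\begin{remark}
Assertions (E1)--(E3) give \cite[Th.~37]{GKST}, and (W1)--(W3) give \cite[Th.~38]{GKST}. Both of those theorems assume that $\psi$ is continuous, and the first also assumes that $D$ is closed. Neither assumption is used here. For the norm-linear problem in normed spaces, compare \cite[Th.~3.6]{GMP}.
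\end{remark}

\section{Conclusions}\label{sec:concl}

Each of the four scalarization theorems of \cite{GKST} follows from one linear separation, the choice $\alpha=\inf x^*[B_K]-\varepsilon$, and the inequality $g(y)\le g(tk)$. Compactness serves only to keep the origin outside $\cl W$. Closedness of the Bishop-Phelps type cone, closedness of the dilating cone and continuity of the seminorm play no role. Since \eqref{eq:key} and \eqref{eq:sep} are quantitative, they may also be of use for approximate solutions, a topic proposed in \cite[Sec.~5]{GKST}.

\end{document}
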